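# Error Exponents of Confounded Budgeted Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamshidi, Etesami and Kiyavash (2024) bound the simple regret of causal bandits with hidden confounders and non-uniform costs. On a fixed model this regret decays exponentially in the budget, and we determine how far the exponent can be improved. The benchmark is the best experimental design for the model. In ordinary bandits, adaptive learners come within a logarithmic factor of it. In causal bandits the factor is a threshold $m$ that counts the arms whose cost times observational frequency is small. For every cost vector, every learner loses a factor $\Omega(m)$, already on a tree of depth two. A two-phase algorithm loses only $O(m)$ on every graph, provided that the costs are equal or the model is hard enough. Without this proviso, a loss of $O(f(m))$ can be guaranteed if and only if $\sum_m 1/f(m)<\infty$. We also show that the stated bound of Jamshidi et al. needs a correction when an intervenable variable is confounded.

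## 1. Introduction

In a multi-armed bandit problem, a learner samples arms to find one with a high mean reward. In a causal bandit (Lattimore et al., 2016), the arms are interventions on a system whose causal graph is known. A sample from one arm may then carry information about the others. Passive observation is the main example. It is usually cheap, whereas experiments are expensive and differ in price.

Jamshidi et al. (2024) study this problem with hidden confounders, a cost $c_a$ for each arm, and a budget $B$. Each intervention has a frequency $q_a$ that measures how often observation covers it. Their simple regret algorithm observes for half of the budget and then pulls all infrequent arms equally often. They state a regret bound of order $\sqrt{n(\mathbf q)/B}$ up to a logarithm, where $n(\mathbf q)$ is roughly the total cost of the infrequent arms.

Many of their experiments fix a model and let $B$ grow. In that regime the regret is exponentially small, and algorithms differ in the exponent. There appears to be much room for improvement, since their algorithm never discards an arm and never uses one intervention to learn about another. One might hope to come within a logarithmic factor of the best design for each model, as Successive Rejects does for ordinary bandits. We show that this is impossible, and that the unavoidable factor is

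$$m(\mathbf q)=\min\big\{\tau\in\{1,2,\dots\}:\ \text{at most }\tau\text{ interventions have }c_aq_a<1/\tau\big\}.\tag{1}$$

**Contribution:**

- For every cost vector and every law of the intervenable variables on a depth-two tree, every learner loses a factor $\Omega(m(\mathbf q))$ in the exponent (Theorem 2). This holds for arbitrarily small gaps, and even if $\mathbf q$ is known.
- We match this bound on all graphs, with a constant independent of the graph (Theorem 1). The guarantee applies when the costs are equal, or when certifying the best arm costs at least one pull of the most expensive arm. The sampling rule of Jamshidi et al. can lose an unbounded factor while $m(\mathbf q)\le3$.
- Over all costs and models, a loss of $O(f(m(\mathbf q)))$ is attainable exactly when $\sum_m1/f(m)$ converges (Theorem 3 and Corollary 1). So $m\log^{1+\epsilon}m$ is attainable and $m\log m$ is not. This extra price disappears if the costs are equal or $\mathbf q$ is known.
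- On a three-variable example, no algorithm attains the simple regret bound of Jamshidi et al. as stated (Appendix D).

### 1.1 Related Work

Lattimore et al. (2016) introduce the two-phase scheme and the unit-cost form of the threshold (1). Nair et al. (2021) add a common intervention cost. Maiti et al. (2022) allow hidden confounders, using the estimator of Bhattacharyya et al. (2020). The simple regret bounds in these papers do not depend on the gaps. Gap-dependent bounds are given by Sen et al. (2017) for soft interventions at one node and by Xiong and Chen (2023) for unit costs. To our knowledge, the loss against the best design has not been determined for causal bandits.

For ordinary bandits, the loss is logarithmic in the number of arms (Audibert et al., 2010; Carpentier and Locatelli, 2016). Komiyama et al. (2022) and Degenne (2023) develop the general notion of such a ratio, which we adopt. Degenne bounds it by the number of arms and shows that this is attained for testing whether all means exceed a threshold. Our $m(\mathbf q)$ ranges from a constant to the number of arms.

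Li and Cheung (2024) give a guarantee with a logarithmic loss for arms with costs, by pairing the largest costs with the smallest gaps. They show that it fails if each arm is charged its own cost. Balagopalan et al. (2026) convert fixed-confidence algorithms to a fixed budget at a loss of $\log B$, which does not bound the exponent.

Both of our lower bounds follow the scheme of Carpentier and Locatelli (2016), in which one arm at a time is made optimal. In Theorem 2, mediators create an imbalance like that of Li and Cheung, whatever the actual costs are. Theorem 3 uses a revealing action in the sense of Russo and Van Roy (2018).

## 2. Preliminaries

**Causal structure:** Let $\mathcal G$ be an acyclic directed mixed graph on a set $\mathbf V$ of binary variables. A *model* on $\mathcal G$ has one independent hidden variable for each bidirected edge. It also has a mechanism for each observed variable, that is, a conditional law given its observed and hidden parents. A *c-component* is a maximal set connected by bidirected edges. We write $\mathbf{Pa}(\mathbf C)$ for the observed parents of a set $\mathbf C$.

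**Causal multi-arm bandits:** The reward is $Y$ and the intervenable variables are $X_1,\dots,X_N$. The arm $a_0$ observes and costs $1$. The intervention $a_{i,x}=do(X_i=x)$ costs $c_{i,x}\ge1$. The largest cost is $c_{\max}$. In a model $P$, pulling arm $a$ reveals a sample of $\mathbf V$ with law $P_a$ and mean reward $\mu_a(P)$. We write $P_0$ for $P_{a_0}$.

The learner knows $\mathcal G$, the costs and $B$. It pulls arms adaptively at total cost at most $B$ and returns an arm $\hat a$. We evaluate it on the class $\mathcal M$ of models with a unique best arm $a^*(P)$. The gap to the second best arm is $\Delta(P)$.

**Definition 1 (Frequency).** Let $\mathbf C_i$ be the c-component of $X_i$, and let $a=a_{i,x}$.

- If $\mathbf C_i=\{X_i\}$, the *cells* of $a$ are the events $\{X_i=x,\mathbf{Pa}(X_i)=\mathbf z\}$.
- If $\mathbf C_i$ is larger and contains no child of $X_i$, the cells are all configurations of $\mathbf C_i\cup\mathbf{Pa}(\mathbf C_i)$.

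In both cases $q_a$ is the least probability of a cell under $P_0$. If $\mathbf C_i$ contains a child of $X_i$, we set $q_a=0$.

For a confounded variable we minimize over both values of $X_i$, as Maiti et al. (2022) do. Appendix D shows why. Besides (1), we use

$$n(\mathbf q)=\min\Big\{\tau\ge1:\ \sum_{a\neq a_0}c_a\mathbb 1\{q_a<1/\tau\}\le\tau\Big\}.$$

This is the threshold of Jamshidi et al., except that they raise $q_a$ to the power $|\mathbf C_i|$. Since $c_a\ge1$, we have $m(\mathbf q)\le\lceil n(\mathbf q)\rceil$. Raising a cost can only increase $n(\mathbf q)$ and can only decrease $m(\mathbf q)$.

**Simple regret:** The simple regret is $R_s(B)=\mu_{a^*}-\mu_{\hat a}$. The *exponent* of a learner on $P$ is

$$\mathcal E(P)=\liminf_{B\to\infty}-\frac1B\ln\mathbb E[R_s(B)].$$

It is also the exponent of the error probability, since a wrong answer costs between $\Delta(P)$ and $1$.

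**Problem setting:** Let $h^2(p,p')=1-\sum_v\sqrt{p(v)p'(v)}$ be the squared Hellinger distance. Let $\mathrm{Alt}(P)$ be the set of models in $\mathcal M$ whose best arm differs from that of $P$. We assume it is nonempty, as otherwise there is nothing to learn.

**Definition 2 (Complexity).** A *design* for $P$ is a vector $u\ge0$ such that $\sum_au_ah^2(P_a,Q_a)\ge1$ for all $Q\in\mathrm{Alt}(P)$. The complexity $H(P)$ is the least cost $\sum_ac_au_a$ of a design.

**Proposition 1.** (a) *A sequential procedure that is correct with probability at least $0.9$ on every model in $\mathcal M$ spends at least $H(P)/24$ in expectation on $P$.* (b) *A learner that is told a cheapest design for $P$ can achieve $\mathcal E(P)\ge1/H(P)$.*

The proof is in Appendix A. We define the *loss* of a learner on $P$ as

$$\rho(P)=\frac1{H(P)\,\mathcal E(P)}.$$

Replacing $h^2$ by a KL divergence gives the usual fixed-confidence complexity (Garivier and Kaufmann, 2016) or the static oracle difficulty (Degenne, 2023), depending on the direction. Both are at most $H(P)/2$, so our lower bounds also hold against them.

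## 3. Simple Regret in General Graphs

The first step is an exchange rate between observation and intervention. It is linear in $q_a$, and its constant does not depend on the c-component.

**Lemma 1.** *For any two models $P,Q$ on $\mathcal G$ and any intervention $a$,*
$$q_a(P)\,h^2(P_a,Q_a)\le52\,h^2(P_0,Q_0).$$

This explains (1). If $c_aq_a\ge1/\tau$, money spent on $a$ can be spent on observation instead, at a loss of $O(\tau)$. If at most $\tau$ arms remain, giving each the same amount of money also loses a factor $\tau$.

The difficulty is that $\mathbf q$ is unknown. An arm $b$ with $c_bq_b=1/\tau$ looks infrequent with probability $\exp(-\Theta(B/(\tau c_b)))$. For an expensive arm this can far exceed the error probability we aim for. Such an arm must not take budget from a cheaper one, so line 2 of Algorithm 1 serves the cheapest arms first.

The algorithm takes a nondecreasing $f:\{1,2,\dots\}\to[1,\infty]$ with $f(1)<\infty$. Let

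$$\sigma=\sum_{j=1}^{2N}\frac1{f(j)},\qquad d=\sum_{\text{c-components }\mathbf C}(|\mathbf C|+1)\,2^{|\mathbf C\cup\mathbf{Pa}(\mathbf C)|}.$$

> **Algorithm 1.** Input: $\mathcal G$, $B$, the costs, $f$.
>
> 1. Pull $a_0$ for $\lfloor B/4\rfloor$ rounds. Compute $\hat{\mathbf q}$ by applying Definition 1 to the empirical law. For $\ell=0,\dots,\lceil\log_22N\rceil$, let $\mathcal A_\ell=\{a\ne a_0:2c_a\hat q_a<2^{-\ell}\}$.
> 2. For each $\ell$, take the $2^\ell$ cheapest arms of $\mathcal A_\ell$, or all of them if there are fewer. Pull each such arm $a$ for $\lfloor B/(16\sigma f(\lceil2^{\ell-1}\rceil)c_a)\rfloor$ rounds.
> 3. Let $\hat\ell$ be the least $\ell$ with $|\mathcal A_\ell|\le2^\ell$. Pull each $a\in\mathcal A_{\hat\ell}$ for $\lfloor B/(4\cdot2^{\hat\ell}c_a)\rfloor$ rounds.
> 4. Let $\hat n=n(2\hat{\mathbf q})$. Pull each $a$ with $2\hat q_a<1/\hat n$ for $\lfloor B/(4\hat n)\rfloor$ rounds.
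> 5. Return the best arm of a model in $\mathcal M$ whose likelihood is at least half the supremum over $\mathcal M$.

Line 4 is, up to constants, the allocation of Jamshidi et al. The choice in line 5 is made by a fixed rule that depends on the data only through the likelihood function.

**Theorem 1.** *Fix any graph, costs, model $P\in\mathcal M$ and budget $B\ge4$. Write $H,\Delta,m,n$ for the quantities of $P$. Algorithm 1 respects the budget and satisfies*
$$\mathbb E[R_s(B)]\le(3d+4)(B+1)^d\exp\Big(-\frac B{7000\,\Gamma}\Big)$$
*for each of the following values of $\Gamma$:*

- (a) $\Gamma=\sigma f(m)H$;
- (b) $\Gamma=mH$, *provided that $H\ge c_{\max}$ or all interventions have the same cost;*
- (c) $\Gamma=n/\Delta^2$.

The proofs of Lemma 1 and Theorem 1 are in Appendix B.

**Remark 1.** Part (c) is the exponent that corresponds to a regret bound of order $\sqrt{n(\mathbf q)/B}$, now without the power $|\mathbf C_i|$. Parts (a) and (b) can improve on it by an unbounded factor (Appendix D).

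**Remark 2.** Suppose a bound $m(\mathbf q)\le\bar m$ is known. Take $f=1$ up to $\bar m$ and $f=\infty$ beyond. Part (a) then gives a loss of $O(\bar m)$ with no condition on $H$ or the costs.

## 4. Lower Bounds

**Known frequencies:** Let $\mathcal T_N$ be the tree with edges $X_i\to M_i\to Y$ for $i=1,\dots,N$. Only the $X_i$ are intervenable, and $q_{i,x}=P_0(X_i=x)$.

**Theorem 2.** *There is a universal constant $K$ such that the following holds. Fix any costs and any laws of $X_1,\dots,X_N$ with $m=m(\mathbf q)\ge3$. There are models $P^1,\dots,P^N\in\mathcal M$ on $\mathcal T_N$ with these laws such that, for every learner and every $B$, some $j$ satisfies*
$$\Pr\nolimits_{P^j}\big(\hat a\ne a^*(P^j)\big)\ge\frac14\exp\Big(-\frac{KB}{m\,H(P^j)}\Big).$$
*Consequently $\max_j\rho(P^j)\ge m/K$. The models can be chosen with arbitrarily small gaps, with $H(P^j)\ge c_{\max}$, and with all conditional probabilities of the $M_i$ and $Y$ in $[1/4,3/4]$.*

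Together with Theorem 1(b), this shows that the optimal loss is $\Theta(m(\mathbf q))$ on models with $H\ge c_{\max}$, for every cost vector. Algorithm 1 fixes all its interventions after the observational phase. Further adaptivity therefore improves the worst-case loss by at most a constant factor.

**Unknown frequencies:** The proviso in Theorem 1(b) cannot be dropped, and the series in Theorem 1(a) is necessary.

**Theorem 3.** *For every $N$ there is a graph with $N$ intervenable variables, no hidden confounders and no backdoor paths, with the following property under the costs $c_{i,x}=(10N)^i$. Let $f\ge1$ be nondecreasing. If a learner has $\rho(P)\le f(m(\mathbf q(P)))$ for all $P\in\mathcal M$, then*
$$\sum_{j=1}^{2N}\frac1{f(j)}\le10^5.$$

The proofs of both theorems are in Appendix C.

**Corollary 1.** *Let $f:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. A loss of $O(f(m(\mathbf q)))$ can be guaranteed on all graphs, costs and models if and only if $\sum_{j\ge1}1/f(j)<\infty$. As $N$ grows, the best guarantee of the form $\kappa_N\,m(\mathbf q)$ has $\kappa_N=\Theta(\log N)$.*

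*Proof.* Theorem 1(a) gives $\rho\le7000\,\sigma f(m)$. Conversely, if $\rho\le\kappa f(m)$ with $\kappa\ge1$, then Theorem 3 applied to $\kappa f$ gives $\sigma\le10^5\kappa$. Let $N\to\infty$ for the first claim, and take $f(j)=j$ for the second. ∎

## 5. Conclusion

We determined, up to universal constants, how close a budgeted causal bandit can come to the best design for each model. The loss is governed by the products $c_aq_a$. With unequal costs and unknown frequencies, a convergence test describes the attainable guarantees.

The characterization is worst-case over graphs, and particular graphs may allow a smaller loss. We do not claim that line 5 of Algorithm 1 is computationally efficient, and we do not treat cumulative regret. Theorem 3 uses geometrically growing costs. The exact price of unknown frequencies for a given cost vector remains open.

## Appendix A. Technical preliminaries

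**Distances.** The distance $h$ is a metric, is at most $1$, and does not increase under marginalization. It satisfies $\|\sqrt p-\sqrt{p'}\|_2^2=2h^2$ and $\mathrm{TV}^2\le2h^2\le\mathrm{KL}$. For Bernoulli laws with $p'\in[1/4,3/4]$, we have $\mathrm{KL}(p\|p')\le\frac{16}3(p-p')^2$.

**Chernoff bounds.** Let $\hat p$ be the empirical frequency, over $k$ independent trials, of an event of probability $p$. If $p\ge t$, then $\Pr(\hat p<t/2)\le e^{-kt/8}$. If $p\le t/4$, then $\Pr(\hat p\ge t/2)\le e^{-kt/12}$.

**Factorization** (Tian and Pearl, 2002). For $\mathbf S\subseteq\mathbf V$, let $P[\mathbf S]$ be the product of the mechanisms of the members of $\mathbf S$, averaged over the hidden variables. It takes values in $[0,1]$ and depends only on $\mathbf S\cup\mathbf{Pa}(\mathbf S)$. The following facts are immediate from this definition.

- If $\mathbf S,\mathbf S'$ are disjoint and no bidirected edge joins them, then $P[\mathbf S\cup\mathbf S']=P[\mathbf S]P[\mathbf S']$.
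- If $\mathbf S$ is an initial segment of a topological order, its marginal under $P_0$ is $P[\mathbf S]$.
- The law $P_{a_{i,x}}$ equals $P[\mathbf V\setminus\{X_i\}]$ on configurations with $X_i=x$.

**Lemma 2 (Change of measure).** *Let $N_a$ be the number of pulls of $a$, and let $D=\sum_a\mathbb E_P[N_a]\,\mathrm{KL}(P_a\|Q_a)$. If an event $A$ has $\Pr_P(A)\ge1/2$, then $\Pr_Q(A)\ge\frac14e^{-2D}$.*

*Proof.* There are at most $B$ rounds, and by the chain rule $D$ is the KL divergence between the laws of the two histories (Lattimore and Szepesvári, 2020, Lemma 15.1). Data processing gives $D\ge\Pr_P(A)\ln(1/\Pr_Q(A))-\ln2$. ∎

Let $L(Q)=\prod_tQ_{a^t}(\mathbf v^t)$ be the likelihood, and put $p(Q)=\Pr_P\big(L(Q)\ge L(P)/2\big)$.

**Lemma 3.** *Under any sampling rule, line 5 of Algorithm 1 errs with probability at most $(B+1)^d\sup_{Q\in\mathrm{Alt}(P)}p(Q)$.*

*Proof.* For each c-component $\mathbf C$, classify the rounds by the member of $\mathbf C$ that was intervened on, if any, and by the configuration of $\mathbf C\cup\mathbf{Pa}(\mathbf C)$. This gives $d$ integer counts in $[0,B]$. By the factorization, they determine $L$. The model chosen in line 5 therefore lies in a fixed set of at most $(B+1)^d$ models. An error requires one of these to lie in $\mathrm{Alt}(P)$ and have likelihood at least $L(P)/2$. A union bound finishes the proof. ∎

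**Proof of Proposition 1.** (a) Assume that the expected cost is finite. Fix $Q\in\mathrm{Alt}(P)$ and put $s=\sum_a\mathbb E_P[N_a]h^2(P_a,Q_a)$. Let $U_t=\sqrt{L(Q)/L(P)}$ after $t$ rounds.

Under $P$, a pull of $a$ multiplies $U$ by a factor with mean $1-h^2(P_a,Q_a)$ and second moment at most $1$. Hence $(U-1)^2$ grows in conditional expectation by at most $2Uh^2(P_a,Q_a)$. Stop when $|U-1|\ge1/2$ or the procedure ends. Before that time $U<3/2$, so at that time $\mathbb E_P(U-1)^2\le3s$. Thus the final value of $U$ is at least $1/2$ with probability at least $1-12s$.

For the event $A=\{\hat a=a^*(P)\}$ we obtain
$$0.1\ge\Pr\nolimits_Q(A)\ge\mathbb E_P[U^2\mathbb 1_A]\ge(0.9-12s)/4.$$
So $s\ge1/24$, and $u_a=24\,\mathbb E_P[N_a]$ is a design.

(b) Let $u$ be a cheapest design. Pull each arm $\lfloor u_aB/H(P)\rfloor$ times and apply line 5. Markov's inequality for $\sqrt{L(Q)/L(P)}$ gives $p(Q)\le\sqrt2\,e^{2N+1}e^{-B/H(P)}$ for all $Q\in\mathrm{Alt}(P)$. Now use Lemma 3. ∎

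## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Let $a=do(X=x)$, $q=q_a(P)$ and $\varepsilon=h^2(P_0,Q_0)$. We may assume $q>0$. Let $\mathbf C$ be the c-component of $X$. Put $F_P=P[\mathbf C]$ and $G_P=P[\mathbf V\setminus\mathbf C]$, so that $P_0=F_PG_P$. Define $F_Q$ and $G_Q$ in the same way.

**Case 1: $\mathbf C=\{X\}$.** Evaluate all factors at $X=x$. Then $P_a=G_P$, $Q_a=G_Q$ and $F_P\ge q$. Hence
$$\sqrt q\,\big\|\sqrt{G_P}-\sqrt{G_Q}\big\|\le\big\|\sqrt{F_PG_P}-\sqrt{F_QG_Q}\big\|+\big\|(\sqrt{F_Q}-\sqrt{F_P})\sqrt{G_Q}\big\|.$$
The first term is at most $\sqrt{2\varepsilon}$. Let $\pi_P,\pi_Q$ be the laws of $\mathbf{Pa}(X)$, which the intervention does not change. The second term equals $\|(\sqrt{F_Q}-\sqrt{F_P})\sqrt{\pi_Q}\|$, which is at most
$$\big\|\sqrt{F_Q\pi_Q}-\sqrt{F_P\pi_P}\big\|+\big\|\sqrt{F_P}(\sqrt{\pi_P}-\sqrt{\pi_Q})\big\|\le2\sqrt{2\varepsilon}.$$
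So $q\,h^2(P_a,Q_a)\le9\varepsilon$.

**Case 2: $\mathbf C$ is larger and contains no child of $X$.** Let $\mathbf D=\mathbf C\cup\mathbf{Pa}(\mathbf C)$. Since $h\le1$, we may assume $\varepsilon\le q/8$. Every configuration $\mathbf z$ of $\mathbf D$ then has
$$\big|\sqrt{P_0(\mathbf z)}-\sqrt{Q_0(\mathbf z)}\big|\le\sqrt{2\varepsilon}\le\tfrac12\sqrt{P_0(\mathbf z)}.$$
Thus $r=\sqrt{Q_0(\mathbf z)/P_0(\mathbf z)}\ge1/2$. On this range $r^2-1-2\ln r\le3(r-1)^2$, since the right side minus the left vanishes at $1$ and has derivative $2(2r-1)(r-1)/r$. Averaging under $P_0$ gives
$$\mathrm{KL}\big(P_0|_{\mathbf D}\,\|\,Q_0|_{\mathbf D}\big)\le6\varepsilon.\tag{2}$$

Fix a topological order. For $V_j\in\mathbf C$, let $\varphi^P_j=P[\mathbf C_{\le j}]/P[\mathbf C_{<j}]$, where $\mathbf C_{\le j}$ consists of the members of $\mathbf C$ up to $V_j$. These ratios are defined and positive because $P_0$ is positive on $\mathbf D$. Their product is $F_P$.

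By the factorization, $\varphi_j^P$ is the observational law of $V_j$ given all earlier variables. This holds in *every* model that shares with $P$ the mechanisms and hidden variables of $\mathbf C$. Moreover, $\varphi^P_j$ depends on the earlier variables only through those in $\mathbf D$. So it is also a factor in the chain rule for $P_0|_{\mathbf D}$. The same statements hold for $Q$, and in particular $F_Q\ge Q_0|_{\mathbf D}\ge q/4$.

Let $\psi=\sum_{V_j\in\mathbf C}\mathrm{KL}(\varphi_j^P\|\varphi_j^Q)$, a nonnegative function of $\mathbf D$. The chain rule and (2) give $\mathbb E_{P_0}\psi\le6\varepsilon$. Every configuration of $\mathbf D$ has probability at least $q$, so $\max\psi\le6\varepsilon/q$.

Let $P'$ be the model that takes the mechanisms and hidden variables of $\mathbf C$ from $Q$ and all others from $P$. Then $P'_0=F_QG_P$, so
$$\mathrm{KL}(P_0\|P'_0)=\mathbb E_{P_0}\ln(F_P/F_Q)=\mathbb E_{P_0}\psi\le6\varepsilon.$$
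By the triangle inequality, $h(P'_0,Q_0)\le(1+\sqrt3)\sqrt\varepsilon$. We compare $P_a$ with $P'_a$, and then $P'_a$ with $Q_a$.

Modify $P$ and $P'$ so that the children of $X$ read the constant $x$ in place of $X$. This is the node splitting of Richardson and Robins (2013). No mechanism in $\mathbf C$ changes. The KL divergence between the two modified observational laws is therefore again an average of $\psi$. Their marginals on $\mathbf V\setminus\{X\}$ are $P_a$ and $P'_a$. Hence $h^2(P_a,P'_a)\le3\varepsilon/q$.

Next, at $X=x$ we have $P'_a=\bar FG_P$ and $Q_a=\bar FG_Q$, where $\bar F=Q[\mathbf C\setminus\{X\}]\le1\le4F_Q/q$. Therefore
$$h^2(P'_a,Q_a)=\tfrac12\sum\bar F\big(\sqrt{G_P}-\sqrt{G_Q}\big)^2\le\frac4q\,h^2(P'_0,Q_0).$$
Adding the two distances gives $h(P_a,Q_a)\le(2+3\sqrt3)\sqrt{\varepsilon/q}$, and $(2+3\sqrt3)^2<52$. ∎

### B.2 Proof of Theorem 1

**Budget.** Lines 1, 3 and 4 each cost at most $B/4$. For $\ell\ge2$, monotonicity of $f$ gives
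$$\frac{2^\ell}{f(2^{\ell-1})}\le4\sum_{2^{\ell-2}<j\le2^{\ell-1}}\frac1{f(j)}.$$
Levels $0$ and $1$ contribute $3/f(1)$. So $\sum_\ell2^\ell/f(\lceil2^{\ell-1}\rceil)\le4\sigma$, and line 2 also costs at most $B/4$.

**A common estimate.** Fix $Q\in\mathrm{Alt}(P)$ and write $h_a=h(P_a,Q_a)$. By Lemma 3, it suffices to show $p(Q)\le(3d+4)e^{-B/(7000\Gamma)}$. Markov's inequality for $\sqrt{L(Q)/L(P)}$ gives
$$p(Q)\le\sqrt2\,(1-h_0^2)^{\lfloor B/4\rfloor}\le4e^{-Bh_0^2/4}.\tag{3}$$

Let $\mathcal B$ be a set of interventions with thresholds $t_b\in(0,1]$, and let $a\in\mathcal B$. Define the event
$$E=\{2\hat q_a<t_a\}\cap\{2\hat q_b\ge t_b\text{ for all }b\in\mathcal B\text{ with }q_b\ge t_b\}.$$
Suppose that on $E$ the algorithm pulls $a$ at least $\lfloor s\rfloor$ times. We claim that
$$p(Q)\le(3d+4)\exp\Big(-\min\Big\{\frac{Bt_ah_a^2}{832},\ \frac{B\min_bt_b}{48},\ sh_a^2\Big\}\Big).\tag{4}$$

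If $q_a\ge t_a/4$, Lemma 1 gives $h_0^2\ge t_ah_a^2/208$, and (3) proves the claim. Otherwise, apply the Chernoff bounds to the at most $2d$ pairs of an arm and a cell. This gives $\Pr(E^c)\le3d\exp(-B\min_bt_b/48)$. Given the data of line 1, all later pulls are fixed and their outcomes are independent. Markov's inequality then gives
$$\Pr\big(E,\ L(Q)\ge L(P)/2\big)\le\sqrt2\,(1-h_a^2)^{\lfloor s\rfloor}\le4e^{-sh_a^2},$$
which proves (4).

**Parts (a) and (b).** A cheapest design has $\sum_ac_au_a=H$ and $\sum_au_ah_a^2\ge1$. So some arm $a$ has $h_a^2\ge c_a/H$, and in particular $c_a\le H$. Note that $\sigma f(m)\ge m\ge1$. If $a=a_0$, both parts follow from (3).

Otherwise, let $\tau=2^\ell$ be the least power of two with $\tau\ge m$. Then $\tau<2m$ and $\lceil2^{\ell-1}\rceil\le m$. Put $t_b=1/(\tau c_b)$, so that $t_ah_a^2\ge1/(\tau H)$. On $E$ we have $a\in\mathcal A_\ell$, and every $b\in\mathcal A_\ell\cap\mathcal B$ has $c_bq_b<1/\tau\le1/m$. Hence $|\mathcal A_\ell\cap\mathcal B|\le m\le\tau$ on $E$.

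For (a), take $\mathcal B=\{b\ne a_0:c_b\le c_a\}$. Then $\min_bt_b\ge1/(\tau H)$. On $E$, the arm $a$ is among the $\tau$ cheapest of $\mathcal A_\ell$, however ties are broken. By line 2 we may take $s=B/(16\sigma f(m)c_a)$. The minimum in (4) is at least $B/(1664\,\sigma f(m)H)$.

For (b), let $\mathcal B$ contain all interventions. Either hypothesis gives $c_{\max}\le H$, because with equal costs $c_{\max}=c_a$. So again $\min_bt_b\ge1/(\tau H)$. On $E$ we have $\hat\ell\le\ell$ and $a\in\mathcal A_\ell\subseteq\mathcal A_{\hat\ell}$. By line 3 we may take $s=B/(4\tau c_a)$. The minimum in (4) is at least $B/(1664\,mH)$.

**Part (c).** The best arms of $P$ and $Q$ differ, so some arm has $|\mu_a(P)-\mu_a(Q)|\ge\Delta/2$. For this arm $h_a^2\ge\Delta^2/8$. If $a=a_0$, use (3). Otherwise let $\mathcal B$ contain all interventions, with $t_b=1/n$.

On $E$, the arms with $2\hat q_b<1/n$ have total cost at most $n$. So $\hat n\le n$ and $2\hat q_a<1/\hat n$. By line 4 we may take $s=B/(4n)$. The minimum in (4) is at least $B\Delta^2/(6656\,n)$. ∎

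## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 2

Relabel values so that $q_i:=P_0(X_i=1)\le1/2$. Write $a_i=a_{i,1}$ and $c_i=c_{i,1}$.

**The models.** In any model $Q$ on $\mathcal T_N$, the mediators are independent and $a_i$ changes only the law of $M_i$. When both values of $M_i$ have positive probability, it follows that
$$g_i(Q):=\mu_{a_i}(Q)-\mu_{a_0}(Q)=\alpha_i(Q)\,b_i(Q),$$
where
$$\alpha_i(Q)=Q_0(Y=1\mid M_i=1)-Q_0(Y=1\mid M_i=0),\qquad b_i(Q)=Q_{a_i}(M_i=1)-Q_0(M_i=1).$$
Also, $\mu_{a_0}$ is a convex combination of $\mu_{a_{i,0}}$ and $\mu_{a_i}$. So if all $g_i(Q)$ are positive, the best arm is the $a_i$ with the largest $g_i(Q)$.

For a small $\gamma>0$, put
$$\alpha_i=\frac{2^{i-N-2}}{\sqrt{c_i}},\qquad\Delta_i=4^i\gamma,\qquad H_i=\frac{c_i\alpha_i^2}{\Delta_i^2}=\frac{4^{-i-N-2}}{\gamma^2}.$$
Given numbers $g_i$, define a model by
$$\Pr(M_i=1\mid X_i)=\frac12+\frac{g_iX_i}{\alpha_i(1-q_i)},\qquad\Pr(Y=1\mid M_1,\dots,M_N)=\frac14+\sum_i\alpha_iM_i.$$
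Its parameters are $\alpha_i$, $b_i=g_i/\alpha_i$ and $g_i$. The reference model $P^0$ has $g_i=2\Delta_N-\Delta_i$ for all $i$. The model $P^j$ differs only in having $g_j=2\Delta_N+\Delta_j$, so its unique best arm is $a_j$.

We have $\sum_i\alpha_i\le1/2$. For small $\gamma$, the conditional probabilities therefore lie in $[1/4,3/4]$, and $0<b_i\le\alpha_i$. As $\gamma\to0$, the gaps vanish and all the $P^j$ converge to one model. Since their best arms differ, $H(P^j)\to\infty$.

**A design for $P^j$.** Let $u_0=7200H_j$ and $u_{a_i}=7200\,\alpha_i^2/\max(\Delta_i,\Delta_j)^2$, and give the other arms weight zero. Direct substitution shows
$$c_iu_{a_i}=4^{-|i-j|}u_0.$$
So the total cost is at most $3u_0$, and $u_{a_i}\le u_0$.

Suppose that $\sum_au_ah^2(P^j_a,Q_a)<1$. We show that $a_j$ is the best arm of $Q$. Put $\delta_0=\sqrt{2/u_0}$ and $\delta_i=\sqrt{2/u_{a_i}}\ge\delta_0$. The total variation distance between $P^j$ and $Q$ is at most $\delta_0$ under $a_0$ and at most $\delta_i$ under $a_i$. Take $\gamma$ small enough that $16\delta_0\le\min_i\alpha_i$.

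Each value of $M_i$ has probability at least $1/4$ under $P_0^j$, and hence positive probability under $Q_0$. Conditioning on it gives probabilities that differ by at most $8\delta_0$. Therefore
$$|\alpha_i(Q)-\alpha_i|\le16\delta_0\le\alpha_i,\qquad|b_i(Q)-b_i|\le2\delta_i.$$
It follows that
$$|g_i(Q)-g_i|\le2\alpha_i\cdot2\delta_i+b_i\cdot16\delta_0\le20\alpha_i\delta_i=\tfrac13\max(\Delta_i,\Delta_j).$$
Thus $g_j(Q)\ge2\Delta_N+\frac23\Delta_j$, while $0<g_i(Q)\le2\Delta_N+\frac13\Delta_j$ for $i\ne j$. So $Q\notin\mathrm{Alt}(P^j)$. This shows that $u$ is a design, and
$$H(P^j)\le21600\,H_j.\tag{5}$$

**Change of measure.** The models $P^0$ and $P^j$ differ only in $\Pr(M_j=1\mid X_j=1)$, by at most $4\Delta_j/\alpha_j$. A round with $X_j=1$ thus contributes KL divergence at most $86\Delta_j^2/\alpha_j^2=86c_j/H_j$. Under any arm other than $a_j$, the event $X_j=1$ has probability at most $q_j$. There are at most $B$ rounds, so the quantity in Lemma 2 satisfies
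$$D_j\le\frac{86}{H_j}\Big(c_j\mathbb E_{P^0}[N_{a_j}]+c_jq_jB\Big).\tag{6}$$

By minimality in (1), at least $m$ interventions have $c_aq_a<1/(m-1)\le1/2$. They have $q_a<1/2$, so each is one of the $a_j$. Under $P^0$, at most one of them is returned with probability above $1/2$. Among the remaining $m-1$ or more, one has $c_j\mathbb E_{P^0}[N_{a_j}]\le B/(m-1)$.

For that $j$, the bracket in (6) is at most $2B/(m-1)\le3B/m$. Lemma 2 gives
$$\Pr\nolimits_{P^j}(\hat a\ne a_j)\ge\tfrac14\exp\big(-516B/(mH_j)\big).$$
With (5), this proves the inequality of the theorem for $K=516\cdot21600$. Some index $j$ occurs for infinitely many integers $B$, and for it $\rho(P^j)\ge m/K$. ∎

### C.2 Proof of Theorem 3

**The graph.** The $X_i$ are roots, so there are no backdoor paths. The other variables are not intervenable. Their parents are as follows, where $W_0$ denotes the constant $0$:
$$\mathbf{Pa}(S)=\{X_1,\dots,X_N\},\qquad\mathbf{Pa}(T_i)=\{X_i,S\},$$
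$$\mathbf{Pa}(W_i)=\{W_{i-1},T_i\},\qquad\mathbf{Pa}(Y)=\{W_N,S\}.$$

**The models.** Put $c_i=(10N)^i$ for $i\le N+1$. For $j\le N$, define $P^j$ as follows. The probability of $X_i=1$ is $1/c_i$ if $i>j$, and $1/(Nc_{N+1})$ if $i\le j$. With independent fair bits $\xi,\xi'$, set
$$S=X_j\xi,\qquad T_j=X_j\xi',\qquad W_j=T_j,\qquad Y=W_N(1-S).$$
For $i\ne j$, set $T_i=S$ and $W_i=W_{i-1}$.

Then $Y=X_j\xi'(1-\xi)$, so $a_j:=a_{j,1}$ is the unique best arm, with mean $1/4$. Only $a_{1,1},\dots,a_{j,1}$ have $c_aq_a<1$, so $m(\mathbf q(P^j))\le j$. The probability $\theta$ that some $X_i$ equals $1$ under observation satisfies
$$\theta\le\frac2{c_{j+1}}=\frac1{5Nc_j}\le\delta:=\frac1{50}.$$

**A design for $P^j$.** Pulling $a_j$ sets $S=1$ half of the time, which tests all the other $T_i$ at once. We show that this arm and observation suffice. Let $Q$ be within total variation $\delta$ of $P^j$ under both $a_0$ and $a_j$.

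Under $P^j_{a_j}$, each of the following parent configurations has probability at least $1/4$ and forces the child to be $0$:

- $(W_{i-1},T_i)=(0,1)$ for the child $W_i$, where $i\ne j$;
- $(W_N,S)=(0,0)$, $(0,1)$ or $(1,1)$ for the child $Y$.

Under $Q_{a_j}$, such a configuration occurs with child $1$ with probability at most $\delta$, and with child $0$ with probability at least $1/4-\delta$. So the mechanism of $Q$ outputs $1$ there with probability at most $4\delta$. For every arm $a$, it follows that
$$\mu_a(Q)\le4\delta+Q_a(W_N=1,S=0).\tag{7}$$

Realize $Q$ by drawing independently, in advance, the response of each variable to each parent configuration. Let $Z$ be the event that all roots are $0$ and every other variable responds to all-zero parents with $0$. Its probability is $Q_0(\mathbf V=\mathbf 0)\ge1-\theta-\delta\ge1-2\delta$. For $i\ne j$, let $Z_i$ be the event that $W_i$ responds to $(0,1)$ with $0$. Its probability is at least $1-4\delta$.

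On $Z$, all variables are $0$ under $a_0$ and $a_{j,0}$. Now consider $a_{i,x}$ with $i\ne j$ on the event $Z\cap Z_i$. If $S=0$, then $T_l=0$ for all $l\ne i$. By induction every $W_l$ is then $0$, whatever the value of $T_i$. Hence (7) gives, for all $a\ne a_j$,
$$\mu_a(Q)\le10\delta<\tfrac14-\delta\le\mu_{a_j}(Q).$$

Every alternative to $P^j$ therefore has $h^2>\delta^2/2$ under $a_0$ or $a_j$. So $u_0=u_{a_j}=2/\delta^2$ is a design, and $H(P^j)\le10^4c_j$.

**Change of measure.** Run the learner on the model $P^0$ in which every variable is $0$ unless it is intervened on. The outcome of each arm is deterministic. The model $P^j$ produces the same outcome with probability at least $(1-\theta)/4$ under $a_j$, and at least $1-\theta$ under any other arm.

Let $w_j=c_j\mathbb E_{P^0}[N_{a_j}]/B$, so that $\sum_jw_j\le1$. Since $-\ln(1-\theta)\le2\theta\le1/(Nc_j)$, the quantity in Lemma 2 satisfies
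$$D_j\le\frac B{c_j}\Big(w_j\ln4+\frac1N\Big).$$

For each $B$, at most one $a_j$ is returned under $P^0$ with probability above $1/2$. Choose a sequence $B\to\infty$ along which this can happen only for one fixed index $j^*$, and each $w_j$ converges to a limit $\bar w_j$. For $j\ne j^*$, the assumed guarantee and Lemma 2 give
$$\frac1{10^4c_jf(j)}\le\mathcal E(P^j)\le\frac2{c_j}\Big(\bar w_j\ln4+\frac1N\Big).$$
Multiply by $10^4c_j$, sum over $j\ne j^*$, and add $1/f(j^*)\le1$. This yields
$$\sum_{j\le N}\frac1{f(j)}\le2\cdot10^4(\ln4+1)+1<5\cdot10^4.$$
By monotonicity, the terms with $N<j\le2N$ add at most as much again. ∎

## Appendix D. Discussion on the previous work

**Equal numbers of pulls can lose a factor $n(\mathbf q)$.** Take the models of Appendix C.1 with $N=3$, costs $c_{1,x}=c_{2,x}=1$ and $c_{3,x}=c$, and $q_i=1/(4c)$. Then $n(\mathbf q)=c+2$ and $m(\mathbf q)\le3$.

Under $P^0$, with probability tending to one, Algorithm 2 of Jamshidi et al. (2024) declares exactly $a_1,a_2,a_3$ infrequent. It then pulls each of them $B/(2(c+2))$ times. For $j=1,2$, the bracket in (6) is thus at most $B/c+o(B)$. One of $a_1,a_2$ is returned with probability at most $1/2$. Lemma 2 and (5) give a loss of $\Omega(c)=\Omega(n(\mathbf q))$ on $P^1$ or $P^2$, whatever estimator is used. By Theorem 1(b), Algorithm 1 has loss $O(1)$ on these models.

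**A confounded variable needs both of its values.** Jamshidi et al. define $q_{i,x}$ using only the cells with $X_i=x$, even when $X_i$ is confounded. With that definition and non-uniform costs, no algorithm attains their simple regret bound.

Take the graph $X\to M\to Y$ with $X\leftrightarrow Y$, where only $X$ is intervenable. It satisfies their identifiability condition. Let $do(X=0)$ cost $1$ and $do(X=1)$ cost $c\ge64$. Let the hidden variable $U$ be a fair bit, and set $X=U$. For $\varepsilon\le1/4$, define two models $P^\pm$ by
$$\Pr(M=1\mid X=1)=\tfrac12,\qquad\Pr(M=1\mid X=0)=\tfrac1c,$$
$$\Pr(Y=1\mid M,U)=\tfrac12\pm\varepsilon\,\mathbb 1\{M=1,U=0\}.$$

Both observational laws are strictly positive. Every cell with $X=1$ has probability $1/8$, and the c-component has size two. Their threshold therefore equals $64$, and their bound reads $O(\sqrt{\log B/B})$ uniformly in $c$.

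The event $\{M=1,U=0\}$ has probability $1/4$ under $do(X=1)$ and $1/(2c)$ under the other two arms. So $do(X=1)$ beats both other arms by at least $\varepsilon/8$ in $P^+$, and loses to both by as much in $P^-$. Even if $U$ were revealed, each arm would yield KL divergence at most $11\varepsilon^2/c$ per unit of cost.

For $B\ge c$, take $\varepsilon=\frac14\sqrt{c/B}$, so that the total divergence is below $1$. By Lemma 2, every learner errs with constant probability on one of the two models. Its expected simple regret there is $\Omega(\sqrt{c/B})$.

As $c\to\infty$, this contradicts the stated bound at $B=c^3$. That budget exceeds the minimum of order $c^2\log c$ assumed in their proof. The cause is that the effect of $do(X=1)$ depends on the law of $Y$ given $X=0$ and $M=1$, a cell that their frequency for this arm ignores.
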